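# On-line Learning with Imperfect Scaling Matrices

Claude

*Autonomous unpublished manuscript*

*Apprentissage stochastique avec des matrices de gain imparfaites*

**Abstract:** A stochastic gradient algorithm rescaled by the inverse hessian learns as much in one pass as a batch algorithm. How far may the scaling matrix stray from this ideal? Bottou and Le Cun argued that its speed of convergence does not matter and that its full rank does. We show that both statements must be revised. Convergence of the matrix, even almost sure, does not guarantee the optimal mean squared error, and we find the sharp rate at which bad matrices must become improbable. On the other hand, matrices of rank one and growing norm achieve the optimal error in every dimension. For matrices of rank $r<d$ and norm at most $\Lambda$, we show in the Maximum Likelihood case that the smallest possible loss decays like $\Lambda^{-1/3}$, and we compute its constant.

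**Keywords:** Learning, Convergence speed, Second order stochastic gradient, Reduced rank, Stochastic control.

## 1 Introduction

When examples are plentiful, one would like to look at each of them only once. This costs nothing asymptotically if the stochastic gradient is multiplied by the inverse hessian of the expected cost (Fabian, 1968; Murata and Amari, 1999). That matrix is unknown and large, so practical algorithms replace it with something else. We therefore need to know which of its properties matter.

Bottou and Le Cun (2005) gave an influential answer. Their main theorem states that bounded scaling matrices that converge in probability to the inverse hessian, however slowly, yield the mean squared error of the batch solution. They regard full rank as essential, and close by asking whether reduced rank matrices could have the same asymptotic behavior.

Later work supports the first statement for convergence in distribution. Leluc and Portier (2020) prove the optimal central limit theorem when the matrices converge almost surely, with no rate. Godichon-Baggioni and Tarrago (2023) bound the mean squared error under sufficient conditions on the eigenvalues of the matrices. They also show that an unregularized Newton algorithm can fail to converge in mean square. We know of no sharp condition.

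The question of rank has mostly been circumvented. One can average the iterates (Polyak and Juditsky, 1992), or spread the cost of a full matrix over mini-batches (Godichon-Baggioni, Portier and Sallé, 2026). Prescribed scalar learning rates are known to fall short (Ge et al., 2019). These results do not say what reduced rank matrices can do when they are chosen in the light of past examples.

This paper answers both questions. Sections 2 and 3 describe the results, and the appendix contains the formal statements and proofs.

## 2 Scaling Matrices and Efficiency

The examples $z_1,z_2,\dots$ are independent and identically distributed. The expected cost $C_\infty(\theta)=\mathbf E\,L(z,\theta)$ is minimal at $\theta^*\in\mathbb R^d$. We write $\mathcal H$ for its hessian at that point and $\mathcal G$ for the covariance of $\nabla L(z,\theta^*)$. We compare two sequences.

- The *batch* solution $\theta_t^*$ minimizes $C_t(\theta)=\frac1t\sum_{i\le t}L(z_i,\theta)$. It satisfies
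$$\mathbf E|\theta_t^*-\theta^*|^2=\frac{\mathbf{tr}(\mathcal H^{-1}\mathcal G\mathcal H^{-1})}{t}+\mathrm o\Big(\frac1t\Big).\tag{1}$$

- The *on-line* iterate obeys
$$\theta_t=\theta_{t-1}-\frac1t\,\Phi_t\,\nabla L(z_t,\theta_{t-1}).\tag{2}$$

A *rule* is any way of choosing a symmetric positive semidefinite matrix $\Phi_t$ from $z_1,\dots,z_{t-1}$, possibly with the help of independent random numbers. It never sees the current example. We call a rule *efficient* when
$$\mathbf E|\theta_t-\theta_t^*|^2=\mathrm o(1/t).$$
The on-line iterate then satisfies (1) as well. We compare it with $\theta_t^*$ rather than $\theta^*$ so that a rule cannot look good merely by favoring one value of $\theta^*$.

## 3 Speed and Rank

### 3.1 A lazy hessian

If speed did not matter, we could estimate the hessian from very few examples. Consider the scalar least squares loss $L=\frac h2(\theta-x)^2$. Here $x=\pm1$ is a fair sign, and $h$ is an independent weight with mean one, bounded away from zero. The largest weight $B>2$ has probability $\pi>0$.

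Let $\Phi_t$ be the inverse of the average of the first $k_t<t$ weights, where $k_t$ increases to infinity. The iterates are bounded and $\Phi_t\to\mathcal H^{-1}=1$ almost surely.

With probability $\pi^{k_n}$, the first $k_n$ weights all equal $B$, so that $\Phi_t=1/B$ until time $n$. Conditionally on this event, for $k_n<t\le n$,
$$\mathbf E\,\theta_t^2\ \ge\ \Big(1-\frac1{Bt}\Big)^2\mathbf E\,\theta_{t-1}^2+\frac1{B^2t^2}.$$
If $k_t=\mathrm o(\log t)$, the unconditional error is therefore at least $n^{-2/B-\mathrm o(1)}$, which is far larger than $1/n$.

This contradicts theorem 3 of Bottou and Le Cun. Their proof bounds the expectation of a term that is small in probability compared with $|\theta_t-\theta^*|^2$ by $\mathrm o(\mathbf E|\theta_t-\theta^*|^2)$. That step fails when the rare runs with a bad matrix carry most of the error.

### 3.2 Convergence speed result

Suppose that the matrices and the iterates are bounded, that $\Phi_t\to\mathcal H^{-1}$ in probability, and that $\Phi_t\succeq\frac a2\mathcal H^{-1}$ always holds. Fix $b>\frac12$, and call $\Phi_t$ *bad* when $\Phi_t\succeq b\,\mathcal H^{-1}$ fails. Our first result (section A.3) shows that the rule is efficient when
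$$\mathbf P\{\Phi_t\text{ is bad}\}=\mathrm o(\omega_t),\qquad
\omega_t=\begin{cases}\dfrac1{t^{1-a}(\log t)^a}&\text{if }0<a\le1,\\[2mm]1&\text{if }a>1.\end{cases}\tag{3}$$
For $a\le 1$ no weaker monotone rate suffices, and even the logarithm is needed. In the example above, (3) and Hoeffding's inequality show that a large multiple of $\log t$ hessian samples is enough.

### 3.3 Reduced rank results

The case for full rank is clear when $L=\frac12|\theta-z|^2$, $\mathcal G=I$, and the matrices are prescribed in advance. If they have rank $r$, each example enters $\theta_n$ through a matrix of rank at most $r$. It enters $\theta_n^*$ through $I/n$. Hence $n\,\mathbf E|\theta_n-\theta_n^*|^2\ge d-r$.

Feedback removes this obstacle. Our second result (section A.4) gives, for any small $\alpha>0$, a rule of *rank one* and norm $\mathcal O(t^\alpha)$ such that
$$\mathbf E|\theta_t-\theta_t^*|^2=\mathcal O\big(t^{-1-\alpha/3}\big).$$

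The norm must grow, and our third result (section A.5) gives the exact price of bounding it. Let $\mathcal G=\mathcal H$, as in the Maximum Likelihood case, and measure the gap by
$$\mathcal E=\limsup_{n\to\infty}\ \frac1n\sum_{t\le n}t\ \mathbf E\big[(\theta_t-\theta_t^*)'\,\mathcal H\,(\theta_t-\theta_t^*)\big].\tag{4}$$
In these units the error of the batch solution itself is $d$. Over all rules of rank at most $r<d$ with $\Phi_t\preceq\Lambda\mathcal H^{-1}$,
$$\inf\mathcal E\ \sim\ \kappa\ \frac{d-r}{(d-r+2)^{1/3}}\ \Lambda^{-1/3}\qquad(\Lambda\to\infty).\tag{5}$$
The constant $\kappa\approx1.05$ is universal:
$$\kappa=3\Big(\frac{v_*}{2+2v_*^2}\Big)^{2/3},\qquad\text{where } v_*\approx0.5316 \text{ solves }\ e^{v^2}\!\int_v^\infty e^{-w^2}dw=v .$$

### 3.4 Discussion

A rough calculation explains the exponent. Measure time by $\log t$ and the gap by $\rho=\sqrt t\,|\theta_t-\theta^*_t|$. A rank one matrix of size $\Lambda$, aligned with the gap, makes $\rho$ diffuse rapidly along a line. The gap usually reaches zero at once. With probability about $\rho/\sqrt\Lambda$ it first grows to size $\sqrt\Lambda$ for a time $1/\Lambda$. Removing a gap $\rho$ thus costs about $\rho/\sqrt\Lambda$. Such a gap builds up in time $\rho^2$, and the minimum of $\rho^2+1/(\rho\sqrt\Lambda)$ has order $\Lambda^{-1/3}$.

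Two of these ideas are classical. Reaching a target by speeding up a martingale goes back at least to Dudley (1977). The final balance is that of singular control (Karatzas, 1983) and of small transaction costs (Janeček and Shreve, 2004). Here the transaction cost is itself the value of a second control problem, which determines $\kappa$.

Our reduced rank rules steer toward the batch solution, which they compute on the side. They establish what the update (2) can achieve, and are not proposed as cheap algorithms. The lower bound in (5) applies to every rule, whatever it knows or computes.

## 4 Conclusion

Convergence of the scaling matrix to the inverse hessian is neither sufficient nor necessary for the optimal mean squared error. It becomes sufficient under the sharp condition (3). It becomes necessary, on average over time, when the matrices are bounded, and the price of reduced rank is then given by (5).

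## A Mathematical discussion

### A.1 Problem setup

We assume that each $L(z,\cdot)$ is three times continuously differentiable on $\mathbb R^d$, with uniformly bounded second and third derivatives, and with $\nabla^2L\succeq\mu I$ for some $\mu>0$. We also assume that $\xi_t=\nabla L(z_t,\theta^*)$ is bounded and that $\mathcal G$ is positive definite. The starting point $\theta_0$ is fixed.

The notation $\mathcal P_t$ stands for everything known before $z_t$ is drawn, including $\Phi_t$. The letters $K$ and $c$ denote positive constants that may change from line to line.

We place the origin at $\theta^*$. Except in section A.4, the proofs use the coordinates $\mathcal H^{1/2}\theta$. This replaces $\Phi_t$ by $\mathcal H^{1/2}\Phi_t\mathcal H^{1/2}$ and makes $\mathcal H=I$.

### A.2 Recursive formulation of the gap

The first lemma collects standard facts. Its recursion is essentially theorem 2 of Bottou and Le Cun.

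**Lemma 1.** *Let $\Psi_t=\nabla^2C_{t-1}(\theta^*_{t-1})^{-1}$. Then $\theta_t^*$ and $\Psi_t$ are uniformly bounded, and $\sqrt t\,\theta_t^*$ and $\sqrt t\,(\Psi_t-\mathcal H^{-1})$ have bounded moments of every order. Moreover, uniformly,*
$$\theta_t^*=\theta_{t-1}^*-\tfrac1t\Psi_t\nabla L(z_t,\theta_{t-1}^*)+\mathcal O(t^{-2}),$$
*and $\theta_t^*=-\mathcal H^{-1}\frac1t\sum_{i\le t}\xi_i+\mathcal O(1/t)$ in $L^2$.*

*Proof.* Strong convexity gives $\mu|\theta_t^*|\le|\frac1t\sum_{i\le t}\xi_i|$. We also have $\Psi_t^{-1}=\nabla^2C_{t-1}(0)+\mathcal O(|\theta^*_{t-1}|)$. Hoeffding's inequality then gives the moments, and expanding $\nabla C_t(\theta^*_t)=0$ around the origin gives the last claim.

Since $\nabla C_t(\theta^*_{t-1})=\frac1t\nabla L(z_t,\theta^*_{t-1})$, the batch solution moves by $\mathcal O(1/t)$. Along this move the hessian of $C_t$ equals $\Psi_t^{-1}+\mathcal O(1/t)$, which gives the recursion. □

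We now take $\mathcal H=I$ and define
$$D_t=\sqrt{t+1}\,(\theta_t-\theta_t^*),\qquad Y_t=\sqrt{t+1}\,\theta_t^*,$$
$$\Gamma_t=1+|Y_{t-1}|+\sqrt t\,\|\Psi_t-I\|,\qquad S_t=\Gamma_t+|D_{t-1}|.$$
The variable $\Gamma_t$ is at most $K\sqrt t$ and has bounded moments of every order. When discussing step $t$ we write
$$x=D_{t-1},\qquad y=Y_{t-1},\qquad A=\Phi_t-I.$$

**Lemma 2.** *Let $\|\Phi_t\|\le\Lambda$, and let $V$ have a bounded Lipschitz hessian. Then*
$$t\,\mathbf E\big[V(D_t)-V(x)\mid\mathcal P_t\big]=\mathcal LV+\mathcal O\Big(\frac{(1+|\nabla V(x)|)\,S_t^2}{\sqrt t}\Big),$$
*where the constant depends on $\Lambda$ and $V$, and*
$$\mathcal LV=\nabla V(x)\cdot\big(\tfrac12x-\Phi_tx-Ay\big)+\tfrac12\,\mathbf{tr}\big(\nabla^2V(x)\,A\mathcal GA\big).$$

*Proof.* Equation (2) and lemma 1 give
$$D_t=\sqrt{1+\tfrac1t}\ \Big[x-\frac{\Phi_t\nabla L(z_t,\theta_{t-1})-\Psi_t\nabla L(z_t,\theta^*_{t-1})}{\sqrt t}+\mathcal O(t^{-3/2})\Big].\tag{6}$$
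Put $\Delta=D_t-x$ and $\zeta=-A\xi_t/\sqrt t$. Since $\nabla L(z_t,\theta)=\xi_t+\mathcal O(|\theta|)$ and $\nabla C_\infty(\theta)=\theta+\mathcal O(|\theta|^2)$,
$$\Delta=\zeta+\mathcal O(S_t/t),\qquad t\,\mathbf E[\Delta\mid\mathcal P_t]=\tfrac12x-\Phi_tx-Ay+\mathcal O(S_t^2/\sqrt t).$$
The remainder $Q(\Delta)=V(x+\Delta)-V(x)-\nabla V(x)\cdot\Delta$ has gradient $\mathcal O(|\Delta|)$. Hence
$$Q(\Delta)=Q(\zeta)+\mathcal O(S_t^2t^{-3/2})=\tfrac12\zeta'\nabla^2V(x)\zeta+\mathcal O(S_t^2t^{-3/2}).$$
Taking conditional expectations proves the lemma. □

We shall sum this estimate with the identity
$$n\,\mathbf EV(D_n)=\mathbf EV(D_1)+\sum_{t=2}^n\Big(t\,\mathbf E\big[V(D_t)-V(D_{t-1})\big]+\mathbf EV(D_{t-1})\Big).\tag{7}$$

### A.3 Convergence speed

**Theorem 1.** *Let $\frac a2\mathcal H^{-1}\preceq\Phi_t\preceq\Lambda\mathcal H^{-1}$ with $a>0$, and let the iterates remain in a fixed ball. If $\Phi_t\to\mathcal H^{-1}$ in probability and (3) holds for some $b>\frac12$, then the rule is efficient.*

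*Proof.* We first bound the error of the worst runs. Let $R=\sqrt{2(C_\infty(\theta)-C_\infty(0))}$, a Lipschitz function comparable with $|\theta|$. We have $|\nabla C_\infty|^2=R^2(1+\mathcal O(R))$ near the origin and $|\nabla C_\infty|^2\ge\mu R^2$ everywhere. Therefore $|\nabla C_\infty|^2\ge R^2/(1+MR)$ for some $M$.

On the ball, $W=R^2e^{2MR}$ is comparable with $|\theta|^2$. Its gradient $2(1+MR)e^{2MR}\,\nabla C_\infty$ is Lipschitz and satisfies $\nabla W'\Phi_t\nabla C_\infty\ge aW$. Thus $W_t=W(\theta_t)$ obeys
$$W_t\le\Big(1-\frac at\Big)W_{t-1}+\frac{\eta_t}t+\frac{K_1}{t^2},\qquad \mathbf E[\eta_t\mid\mathcal P_t]=0,\quad \eta_t^2\le K_1W_{t-1}.\tag{8}$$

Suppose that $a<1$. We use a recursion on exponential moments, as in Harvey et al. (2019). Fix a large $n$, and put
$$N=\lceil\log n\rceil,\qquad \beta_N=\frac1N,\qquad \beta_t=\Big(1-\frac at\Big)\beta_{t-1}+\frac{2K_1}{t^2}.$$
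Then $\beta_t\ge1/t$, $\ \beta_{t-1}\le2\beta_t$, and $\beta_n\le KN^{a-1}n^{-a}$. The second inequality gives
$$\frac{1-a/t}{\beta_t}+\frac{K_1}{t^2\beta_t^2}\le\frac1{\beta_{t-1}}.$$
By (8) and Hoeffding's lemma, $\mathbf Ee^{W_t/\beta_t}\le e^{K_1/t}\,\mathbf Ee^{W_{t-1}/\beta_{t-1}}$. Since $W_N$ is bounded, $\mathbf Ee^{W_n/\beta_n}\le n^K$. Markov's inequality yields
$$\mathbf P\big\{|\theta_n|^2>K(\log n/n)^a\big\}\le n^{-2}.\tag{9}$$
When $a\ge1$, this bound holds with $\frac12$ in place of $a$.

Now let $e_t=\mathbf E|D_t|^2$, and let $B_t$ be the event that $\Phi_t$ is bad. The ratio $S_t/\sqrt t$ is bounded. By (9), it is at most a vanishing deterministic sequence outside events of probability $\mathcal O(t^{-2})$. Hence $\mathbf ES_t^3/\sqrt t=\mathrm o(1+e_{t-1})$. For $V=|x|^2$ we have
$$\mathcal LV=|x|^2-2x'\Phi_tx-2x'Ay+\mathbf{tr}(A\mathcal GA)\le-c|x|^2+K|x|^2\mathbf 1_{B_t}+K\|A\|^2(1+|y|^2).$$
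The expectations of the last term and of $|y|^2\mathbf 1_{B_t}$ tend to zero. Lemma 2 therefore gives, for large $t$,
$$e_t\le\Big(1-\frac ct\Big)e_{t-1}+\frac{K\chi_t+\mathrm o(1)}t,\qquad \chi_t=t\,\mathbf E\big[|\theta_{t-1}|^2\mathbf 1_{B_t}\big].\tag{10}$$
It suffices to show that $\chi_t\to0$.

- If $a>1$, we may take $b=a/2$, and $B_t$ is empty.

- If $a<1$, then (9) gives $\chi_t\le K\,\mathbf P(B_t)/\omega_t+K/t\to0$.

- If $a=1$, put $Z_t=tW_t$. By (8), $0\le Z_t\le Z_{t-1}+\eta_t+K_1/t$, so
$$\mathbf EZ_t^2\le\mathbf EZ_{t-1}^2+K(1+\mathbf EZ_{t-1})/t.$$
With $\bar e_t=\max(1,e_1,\dots,e_t)$, this gives $\mathbf EZ_t^2\le K\bar e_t\log t$. By Cauchy-Schwarz and (3), $\chi_t=\mathrm o(\bar e_{t-1}^{\,1/2})$. Inequality (10) then shows that $e_t\le\bar e_{t-1}$ for large $t$. Thus $\bar e_t$ is bounded and $\chi_t\to0$. □

**Theorem 2.** *Let $0<a\le1$, and let $p_t$ decrease to zero without being $\mathrm o(\omega_t)$. Take $L=\frac12(\theta-z)^2$ with fair signs $z=\pm1$ and $\theta_0=0$. There is a non-randomized rule with $\Phi_t\in\{a/2,1\}$ and $|\theta_t|\le1$ such that $\mathbf P\{\Phi_t\ne1\}\le p_t$, almost surely $\Phi_t=1$ for all large $t$, and*
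$$\limsup\ t\,\mathbf E\theta_t^2>1=\mathbf{tr}(\mathcal H^{-1}\mathcal G\mathcal H^{-1}).$$

*Proof.* Choose times $n_j$ with $p_{n_j}\ge c\,\omega_{n_j}$, and put $N_j=\lceil\log_2(1/p_{n_j})\rceil$. Then $N_j\to\infty$ and $N_j=\mathcal O(\log n_j)$. After thinning the sequence we have $2n_{j-1}\le N_j$, $\ 2N_j<n_j$, and $\sum p_{n_j}<\infty$.

Let $F_j$ be the event that $z_t=1$ for all $N_j<t\le2N_j$. Its probability lies between $p_{n_j}/2$ and $p_{n_j}$. Set $\Phi_t=a/2$ when $2N_j<t\le n_j$ and $F_j$ occurs, and $\Phi_t=1$ otherwise. Each update is a convex combination of $\theta_{t-1}$ and $z_t$, so $|\theta_t|\le1$. The claims on $\Phi_t$ follow from the monotonicity of $p_t$ and the Borel-Cantelli lemma.

We have $|\mathbf E\theta_{N_j}|\le n_{j-1}/N_j\le\frac12$. Dropping the index $j$, we obtain $\mathbf E[\theta_{2N}\mid F]=\frac12(1+\mathbf E\theta_N)\ge\frac14$. For $2N<t\le n$,
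$$\mathbf E[\theta_t^2\mid F]=\Big(1-\frac a{2t}\Big)^2\mathbf E[\theta_{t-1}^2\mid F]+\frac{a^2}{4t^2}.$$
It follows that
$$n\,\mathbf E[\theta_n^2\mathbf 1_F]\ge\begin{cases}c\,n^{1-a}\,p_n\log^a(1/p_n)&\text{if }a<1,\\ c\,p_n\log(n/2N)&\text{if }a=1.\end{cases}$$
Both quantities stay away from zero, because $p_n\ge c\,\omega_n$ and $p\log^a(1/p)$ increases near zero. Outside $F$ we have $n\theta_n=2N\theta_{2N}+\sum_{2N<t\le n}z_t$, so
$$n\,\mathbf E[\theta_n^2\mathbf 1_{F^c}]\ge(1-p_n)(1-2N/n)\to1.\qquad\square$$

### A.4 Matrices of rank one

**Theorem 3.** *For each $0<\alpha\le3/7$ there is a rule, using none of $\mathcal H$, $\mathcal G$ and $\theta^*$, such that $\Phi_t$ has rank at most one, $\|\Phi_t\|\le2t^\alpha$, and $\mathbf E|\theta_t-\theta_t^*|^2=\mathcal O(t^{-1-\alpha/3})$.*

*Proof.* We divide time into consecutive episodes. An episode that begins at time $n$ uses
$$\Lambda=n^\alpha,\qquad\delta=\Lambda^{-1/3},\qquad\gamma=\Lambda/n\le\delta^4,$$
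and lasts $\ell=\lceil\delta n\rceil$ steps. Write $\theta_n=\theta_n^*+w_nu/\sqrt n$ with $|u|=1$ and $w_n\ge0$. The iterate will stay on this line, and we write $\theta_t=\theta_n^*+w_tu/\sqrt n$.

The rule first waits, with $\Phi_t=0$, for a number of steps drawn uniformly from $\{0,\dots,\ell-1\}$. It then uses $\Phi_t=t\gamma\,uu'$ as long as $w_{t-1}>0$, and $\Phi_t=0$ for the rest of the episode.

Condition on the past at time $n$. After the wait, $s=w/\sqrt\Lambda$ follows a Markov chain $s_0,s_1,\dots$ whose law does not depend on the length of the wait. By the mean value theorem,
$$s_{i+1}=(1-\gamma h_i)\,s_i-\sqrt\gamma\,\zeta_i,\qquad \mu\le h_i\le K,\tag{11}$$
where $\zeta_i$ is the bounded variable $u\cdot\nabla L(z,\theta_n^*)$ for a fresh example $z$. The chain stops at the first index $T$ with $s_T\le0$. For large $n$ we have $s_T\ge-K\sqrt\gamma$, so the stopped value of $w^2$ is at most $K\Lambda\gamma\le K\delta$.

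By (11), a step increases the distance to the bounded target $\theta_n^*$ by at most $K\gamma$. Hence $|\theta_t|=\mathcal O(t)$ surely. The event $\sqrt n\,|\theta_n^*|>\Lambda^{1/4}$ is less probable than any power of $1/n$, so it contributes $\mathrm o(\delta)$ to all expectations below.

Outside this event, $\mathbf E\zeta_i=\mathrm o(\sqrt\gamma)$ and $\mathbf E\zeta_i^2\ge c$. For large $n$, one step from $s>0$ then has the following effects.

- The expected increase of $s^2$ is at most $\gamma(K_1-\mu s^2)$. Define $\bar s$ by $\mu\bar s^2/2=K_1+1$.
- The expected increase of $1-e^{-s}$ is at most $\mathrm o(\gamma)$, uniformly in $s$, by concavity. For $s\le\bar s$ it is at most $-c_1\gamma$, by a second order expansion.

So $s^2+(K_1/c_1)(1-e^{-s})$ decreases in expectation by at least $\gamma\mu s^2/2$. Optional stopping gives
$$\gamma\,\mathbf E\sum_{i<T}s_i^2\le K\big(s_0^2+s_0+\sqrt\gamma\big),\qquad s_0=\delta^{3/2}w_n.$$

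At a fixed time $t$ of the episode, each index $i$ is the current one with probability at most $1/\ell$. The runs in progress therefore contribute to the conditional expectation of $w_t^2$ at most
$$\frac\Lambda\ell\,\mathbf E\sum_{i<T}s_i^2\le K\big(\delta^2w_n^2+\delta^{1/2}w_n+\delta\big)\le\tfrac18w_n^2+K\delta.$$
Adding the runs that are waiting or stopped, we obtain $\mathbf Ew_t^2\le\frac98\mathbf Ew_n^2+K\delta$. No run is waiting at the end of the episode, so $\mathbf Ew_{n+\ell}^2\le\frac18\mathbf Ew_n^2+K\delta$.

The last claim of lemma 1 gives $n\,\mathbf E|\theta_t^*-\theta_n^*|^2\le K\delta$ throughout the episode. Since $n+\ell\le2n$, the initial value of $\mathbf Ew^2$ in the next episode is at most $\frac12\mathbf Ew_n^2+K\delta$. The ratio of successive values of $\delta$ tends to one, so $\mathbf Ew_n^2=\mathcal O(\delta)$. Hence $t\,\mathbf E|\theta_t-\theta_t^*|^2=\mathcal O(\delta)$ at all times. □

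### A.5 Bounded matrices of reduced rank

**Theorem 4.** *If a rule with uniformly bounded matrices is efficient, then $\frac1n\sum_{t\le n}\mathbf E\|\Phi_t-\mathcal H^{-1}\|^2\to0$.*

*Proof.* The function $V=\sqrt{1+|x|^2}-1$ has a bounded gradient and satisfies $\mathcal LV\ge c\|A\|^2-K|x|(1+|y|)$. Since $\mathbf E|D_t|^2\to0$, lemma 2 and (7) give
$$\frac cn\sum_{t\le n}\mathbf E\|\Phi_t-I\|^2\le\mathbf EV(D_n)+\mathrm o(1)\to0.\qquad\square$$

**Theorem 5.** *Let $\mathcal G=\mathcal H$ and $1\le r<d$. The infimum of (4) over all rules with $\operatorname{rank}\Phi_t\le r$ and $\Phi_t\preceq\Lambda\mathcal H^{-1}$ satisfies (5). It is asymptotically attained by a rule that uses only $\mathcal H$, the iterates and the batch solutions.*

The proof joins two explicit profiles, one for small gaps and one for large gaps. Put
$$m=d-r,\qquad\sigma=\frac{2v_*}{1+v_*^2},\qquad s_*=\Big(\frac{(m+2)\sigma}4\Big)^{1/3},\qquad e_*=\frac{3ms_*^2}{m+2}=\frac{\kappa\,m}{(m+2)^{1/3}}.$$
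The function $J(v)=e^{v^2}\int_v^\infty e^{-w^2}dw$ decreases to zero and satisfies $J'=2vJ-1$. Its unique fixed point is $v_*$. Define
$$f(s)=\begin{cases}\dfrac{6s_*^2s-2s^3}{m+2}&s\le s_*,\\ \sigma&s>s_*,\end{cases}\qquad
\psi(v)=\begin{cases}\dfrac1{1/\sigma-v/2}&v\le v_*,\\ v+J(v)&v>v_*,\end{cases}$$
and $\varphi(v)=\min(1,\,2v/\psi(v))$.

**Lemma 3.** *The functions $f$ and $\psi$ are nondecreasing, with bounded Lipschitz derivatives, and $f$ is concave. Moreover*
$$s^2+\tfrac12\big(f'(s)+(m-1)f(s)/s\big)\ge e_*,\quad\text{with equality for }s\le s_*,\tag{12}$$
$$\min_{0\le k\le1}\Big(\tfrac12k^2\psi'(v)-kv\psi(v)\Big)=-v^2,\quad\text{attained at }k=\varphi(v).\tag{13}$$

*Proof.* The pieces match, since $f(s_*)=\sigma$, $f'(s_*)=0$, $\psi(v_*)=2v_*$ and $\psi'(v_*)=2v_*^2$. The equality in (12) is a direct computation. For $s>s_*$, the left side has derivative $2s-\frac{2(m-1)s_*^3}{(m+2)s^2}>0$.

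For $v\le v_*$ we have $\psi'=\psi^2/2$. The unconstrained minimizer in (13) is then $2v/\psi=v(2/\sigma-v)$. It increases to one at $v_*$ and gives the value $-v^2$. For $v>v_*$ we have $\psi'=2vJ$, and the unconstrained minimizer $(v+J)/2J$ exceeds one. The value at $k=1$ is again $-v^2$. □

*Proof of theorem 5.* We have $\mathcal H=\mathcal G=I$. Write
$$\varepsilon=\Lambda^{-1/6},\qquad\rho=|x|,\qquad u=x/\rho,\qquad s=\rho/\varepsilon,\qquad v=\varepsilon^3\rho,$$
with $u$ an arbitrary unit vector when $x=0$. We take $\varepsilon$ small. Unless stated otherwise, $K$ and $c$ do not depend on $\varepsilon$.

We use functions $V(x)=\int_0^\rho g$, where $g(0)=0$ and $g'$ is bounded and Lipschitz. The hessian $g'uu'+\frac g\rho(I-uu')$ is then bounded and Lipschitz. With $\phi=u'\Phi_tu$ and $q=|Au|$,
$$\mathcal LV=g\,\big(\tfrac12\rho-\phi\rho-Au\cdot y\big)+\tfrac12g'q^2+\frac g{2\rho}\big(\mathbf{tr}A^2-q^2\big).\tag{14}$$

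**Lower bound.** Every admissible matrix satisfies $q\le\Lambda$ and $\phi\le1+q$. Also $A^2\succeq P$, where $P$ projects on $m$ dimensions of the kernel of $\Phi_t$. Therefore
$$\mathbf{tr}A^2-q^2=\mathbf{tr}\big(A^2(I-uu')\big)\ge m-u'Pu\ge m-\min(q^2,1).\tag{15}$$

Fix $0<\eta<1$ and put $\tau=1-\eta$. Constants in this part may depend on $\eta$. We perturb both profiles. The function
$$\tilde f(s)=\tau^2f(s)+\tau\eta\sigma\,\frac s{1+s}$$
is concave, increases from $0$ to $\tau\sigma$, and has $\tilde f'\ge c/(1+s)^2$. It satisfies inequality (12) with $\tau^2e_*$ in place of $e_*$.

Next, $\tau\psi(v)\le v$ beyond some point $v_0$. Let $\tilde\psi=\tau\psi$ on $[0,v_0]$, and cut its derivative off smoothly afterwards. Then $\tilde\psi$ is bounded, nondecreasing and at most $\tau\psi$. Using (13) before $v_0$ and $\tilde\psi\le v$ after it,
$$\tfrac12k^2\tilde\psi'-kv\tilde\psi\ge-v^2\qquad(0\le k\le1).\tag{16}$$

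Take $g=\varepsilon^3\big(\tilde f(s)+\tilde\psi(v)-\tau\sigma\big)$. Then
$$\varepsilon^3\tilde f\le g\le\varepsilon^3\tilde\psi\le K\varepsilon^3,\qquad g'=\varepsilon^2\tilde f'+\varepsilon^6\tilde\psi',\qquad 0\le V\le K\varepsilon^2\rho^2.$$

*Small gaps: $\eta s^2\le e_*$.* The first term of (14) is at least $-\varepsilon^3q^2-K\varepsilon^3(1+|y|^2)$. For small $\varepsilon$ we have $0\le\tilde f'-2\varepsilon\le\tilde f/s$. By (15),
$$\begin{aligned}\mathcal LV+K\varepsilon^3(1+|y|^2)&\ge\tfrac12\varepsilon^2\Big[(\tilde f'-2\varepsilon)\,q^2+\big(m-\min(q^2,1)\big)\tilde f/s\Big]\\&\ge\tfrac12\varepsilon^2\Big[\tilde f'-2\varepsilon+(m-1)\tilde f/s\Big]\ \ge\ \tau^2e_*\varepsilon^2-\rho^2-\varepsilon^3.\end{aligned}$$

*Large gaps: $\eta s^2>e_*$.* We drop the last term of (14), use $\phi\le1+q$, and apply (16) with $k=q/\Lambda$. This gives
$$\mathcal LV\ge-\rho^2-\rho g+\Big[\tfrac12\varepsilon^2\tilde f'q^2-qg|y|\Big].$$
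Here $\rho g\le K\varepsilon^2\rho^2$. When $|y|^2\le1/\varepsilon$, minimizing over $q$ shows that the bracket is at least $-K\varepsilon^2\rho^2|y|^2\ge-K\varepsilon\rho^2$. Otherwise $q\le\Lambda$ shows that it is at least $-K\varepsilon^{-3}|y|\ge-K\varepsilon^3|y|^{13}$. Finally, $\eta\rho^2>e_*\varepsilon^2$ in this region.

In both regions we have shown that
$$\mathcal LV+(1+2\eta)\rho^2\ge\tau^2e_*\varepsilon^2-K\varepsilon^3(1+|y|^{13}).$$
The gradient of $V$ is bounded, so the error in lemma 2 has expectation $\mathrm o(1+\mathbf E|D_{t-1}|^2)$ as $t\to\infty$. If $\mathcal E$ is finite, there are infinitely many $n$ with $\mathbf E|D_n|^2\le\mathcal E+\varepsilon$. Dividing (7) by $n$ along this sequence gives
$$K\varepsilon^2(\mathcal E+\varepsilon)+(1+2\eta)\,\mathcal E\ge\tau^2e_*\varepsilon^2-K\varepsilon^3.$$
This holds for every rule. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the lower bound.

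**Upper bound.** We use the following rule.

- If $s\le s_*$, let $\Phi_t$ be the orthogonal projection on any $r$ dimensions orthogonal to $u$.
- If $s>s_*$, let $\Phi_t=\Lambda\varphi(v)\,uu'$.

Take
$$g=\varepsilon^3\Big(f(s)+\psi(v)-\sigma-\frac{\varepsilon s}{1+s}\Big).$$
For small $\varepsilon$ we have $g\ge0$ and $0\le V\le K\varepsilon^2\rho^2$.

When $s\le s_*$ we have $\phi=0$, $q=1$ and $\mathbf{tr}A^2=m$. The equality in (12) gives
$$\mathcal LV\le e_*\varepsilon^2-\rho^2+K\varepsilon^3(1+|y|).$$

When $s>s_*$ we have $\phi=\Lambda\varphi(v)\ge c/\varepsilon^2$, $\ q=\phi-1$ and $\mathbf{tr}A^2-q^2=d-1$. By (13),
$$\tfrac12\varepsilon^6\psi'\phi^2-\varepsilon^3\psi\,\phi\rho=-\rho^2.$$
Since $\varphi\psi\le2v$ and $\psi\ge\sigma$, we also have $\phi g\le\phi\varepsilon^3\psi\le2\rho$ and $\phi\varepsilon^4\le K\varepsilon\rho$. Inserting these bounds in (14),
$$\mathcal LV\le-(1-K\varepsilon)\rho^2+2\rho|y|+K\varepsilon^2-\frac{\varepsilon^3(\phi-1)^2}{2(1+s)^2}.$$
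For $v\le v_*$ we have $\phi\ge s/\varepsilon^2$, so the last fraction is at least $c/\varepsilon$. For $v>v_*$ we have $1/\varepsilon\le K\varepsilon\rho^2$. In both cases, using $2\rho|y|\le\sqrt\varepsilon\rho^2+|y|^2/\sqrt\varepsilon$,
$$\mathcal LV+(1-2\sqrt\varepsilon)\rho^2\le\frac{|y|^2}{\sqrt\varepsilon}-\frac c\varepsilon\le K\varepsilon^3|y|^{16}.$$
Therefore, for every $x$ and $y$,
$$\mathcal LV+V+(1-3\sqrt\varepsilon)\rho^2\le e_*\varepsilon^2+K\varepsilon^3(1+|y|^{16}).\tag{17}$$

It remains to control the error in lemma 2. In this paragraph constants may depend on $\Lambda$, and we assume $\mu\Lambda\ge2$. For $v>v_*$ the rule is $\Lambda uu'$, and strong convexity gives
$$\sqrt t\,x'\Phi_t\nabla C_\infty(\theta_{t-1})\ge2\rho^2-K\rho|y|.$$
By (6), the increment $\Delta=D_t-x$ thus satisfies, for every $x$,
$$t\,x\cdot\mathbf E[\Delta\mid\mathcal P_t]\le-\rho^2+K\Gamma_t^2,\qquad|\Delta|\le K\big(t^{-1/2}+\rho/t\big).$$
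Expanding $|x+\Delta|^4$ gives $\mathbf E|D_t|^4\le(1-1/t)\,\mathbf E|D_{t-1}|^4+K/t$ for large $t$. The fourth moments are bounded, so the error in lemma 2 has vanishing expectation.

The left side of (7) is nonnegative. Dividing by $n$ and using (17), we conclude that
$$(1-3\sqrt\varepsilon)\,\mathcal E\le e_*\varepsilon^2+K\varepsilon^3.$$
Since $\varepsilon^2=\Lambda^{-1/3}$, this matches the lower bound. □
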